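\documentclass[11pt,leqno]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title{A short proof of modal decay for an observer of the\\
  linearized compressible Navier-Stokes equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We consider the compressible Navier-Stokes equations on the
  $n$-dimensional torus, linearized around a constant state. The
  velocity is observed everywhere and the mean density is known. For
  any $d>0$ and any finite set of Fourier modes, Apte, Auroux and
  Ramaswamy gave an explicit observer whose error has maximal decay
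  rate (the supremum of its exponential decay rates) at least $d$ on
  these modes. We prove their theorem, with their convolution kernels
  and in every dimension, by one substitution and one energy
  inequality. No eigenvalues or eigenvectors are needed. If Dirac
  masses are allowed as kernels, the same inequality gives the rate
  $d$ for the whole error in $L^2$.
\end{abstract}

\noindent\textbf{Key words.} Data assimilation; Observer;
Navier-Stokes equation; Energy method

\smallskip
\noindent\textbf{AMS subject classifications.} 93C20; 93B53; 93D23

\section{Introduction}\label{sec-intro}

In data assimilation, one tries to recover the full state of an
evolving system from measurements of a part of it. An observer does
this by running a copy of the model, corrected by the mismatch with
the measurements. The basic question is how fast the copy can be made
to approach the true state.

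For a viscous compressible fluid whose velocity is measured, Apte,
Auroux and Ramaswamy~\cite{AAR} proposed an observer that corrects
both the velocity and the density equations through convolution
kernels, in the spirit of the symmetry-based observers of~\cite{AB}.
Their main theorem concerns the periodic system linearized around a
constant state, with the velocity observed on the whole domain and the
mean density known. It gives explicit kernels for which any finite
number of Fourier modes of the error decay as fast as one wishes. The
proof computes the eigenvalues and eigenvectors of an
$(n+1)\times(n+1)$ matrix for each mode, adjusts the sign of a
discriminant, and then passes from the eigenvalues to bounds on the
solutions.

The aim of this paper is to give a simpler proof of that result,
stated below as theorem~\ref{mainprop}. The usual energy estimate
gives no rate, because the density equation has no damping term. We
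add a multiple of the density to the velocity. This keeps the form of
the system, but moves part of the damping into the density equation,
and the usual energy estimate then gives the theorem. The three
inequalities that the estimate needs match the three nonzero entries
in the formulas for the kernels.

Substitutions of this kind are classical. For damped second order
equations, the unknown $u_t+\delta u$ is used in
\cite[Chap.~IV]{Temam}, and the closely related spectral shift is used
by Veseli\'c~\cite{Veselic} to obtain explicit decay bounds. For
$n=1$, our computation is this known one for a damped oscillator. For
compressible fluids, the analogous unknown is the effective velocity
of Haspot~\cite{Haspot}. Energies with a density-velocity cross term
go back at least to Matsumura and Nishida~\cite{MN}, and multipliers
in Fourier space are applied to the linearized system, without
feedback, in~\cite{CI}. What we add is the observation that one such
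substitution, applied to the full velocity vector, replaces the whole
spectral analysis of~\cite{AAR} with no loss in the rate.

Energy methods also appear in later work on observers for nonlinear
compressible flow. Giesselmann, Gugat and Kunkel~\cite{GGK} use a
modified relative energy for the one-dimensional barotropic Euler
equations, and a discrete version is studied in~\cite{CG}.
Feireisl~\cite{Feireisl} treats the barotropic Navier-Stokes system
with data on both density and velocity. These papers concern other
observers, and we know of no proof of theorem~\ref{mainprop} in the
literature besides the original one.

Section~\ref{sec-model} recalls the model and the observer. The
complete proof is in sections~\ref{subsec-fourier}
to~\ref{subsec-result}, and it uses none of the results cited above.
Section~\ref{subsec-remark} compares it with the original proof.
Section~\ref{sec-constant} gives a by-product on constant gains, and
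section~\ref{sec-conclude} concludes.

\section{Compressible Navier-Stokes equations and the
  observer}\label{sec-model}

We work on $[0,1]^n$, $n\ge1$, with periodic boundary conditions. The
density $\rho$ and the velocity $u$ of the fluid satisfy
\[
  \rho_t+\nabla\cdot(\rho u)=0,\qquad
  \rho\,[u_t+(u\cdot\nabla)u]
  =\mu\Delta u+(\lambda+\mu)\nabla(\nabla\cdot u)-\nabla\rho^\gamma,
\]
where $\gamma>0$, $\mu>0$ and $\lambda+2\mu/3\ge0$. We linearize
around a constant state $(\rho_0,u_0)$ with $\rho_0>0$. In the frame
moving with velocity $u_0$, the result is
\begin{equation}\label{eqlin}
  \rho_t+\rho_0\nabla\cdot u=0,\qquad
  \rho_0u_t=\mu\Delta u+(\lambda+\mu)\nabla(\nabla\cdot u)
  -\gamma\rho_0^{\gamma-1}\nabla\rho .
\end{equation}

The observer $(\hat\rho,\hat u)$ of~\cite{AAR} solves~\eqref{eqlin}
with the feedback terms $\rho_0\,\varphi_\rho*\nabla\cdot(u-\hat u)$
and $\rho_0\,\varphi_u*(u-\hat u)$ added to the first and second right
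hand sides. The kernels $\varphi_\rho(x)$ and $\varphi_u(x)$ are to be
chosen. The errors $r=\hat\rho-\rho$ and $v=\hat u-u$ then satisfy
\begin{equation}\label{erroreq}
  \begin{aligned}
    r_t+\rho_0\nabla\cdot v&=-\rho_0\,\varphi_\rho*\nabla\cdot v,\\
    \rho_0v_t&=\mu\Delta v+(\lambda+\mu)\nabla(\nabla\cdot v)
    -\gamma\rho_0^{\gamma-1}\nabla r-\rho_0\,\varphi_u*v .
  \end{aligned}
\end{equation}
Solutions are taken in the sense of distributions, and are continuous
in $t\ge0$ with values in $L^2$.

\section{Theoretical study of the observer in $n$
  dimensions}\label{sec-theory}

\subsection{Fourier transform}\label{subsec-fourier}

The mean of $r$ is conserved, whatever the kernels are. As
in~\cite{AAR}, we therefore make the following assumption.

\begin{assumption}\label{assumption}
  The initial density error $r(0,\cdot)$ has mean zero.
\end{assumption}

Write $v=\sum_k a_k(t)e^{2\pi ik\cdot x}$ and
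$r=\sum_k b_k(t)e^{2\pi ik\cdot x}$, with $k\in\mathbb Z^n$,
$a_k\in\mathbb C^n$ and $b_k\in\mathbb C$. Let $\varphi_{uk}$ and
$\varphi_{\rho k}$ be the Fourier coefficients of the kernels. They
will always be real and nonnegative. We keep the constants
of~\cite{AAR},
\begin{equation}\label{cvalues}
  c_1=\frac{4\pi^2\mu}{\rho_0},\qquad
  c_2=\frac{4\pi^2(\lambda+\mu)}{\rho_0},\qquad
  c_5=4\pi^2\gamma\rho_0^{\gamma-1},
\end{equation}
which are all positive. Equations~\eqref{erroreq} become
\begin{equation}\label{eqmode}
  \begin{aligned}
    b_k'&=-2\pi i\rho_0(1+\varphi_{\rho k})\,k\cdot a_k,\\
    a_k'&=-(c_1|k|^2+\varphi_{uk})\,a_k-c_2(k\cdot a_k)\,k
    -2\pi i\gamma\rho_0^{\gamma-2}\,b_k\,k .
  \end{aligned}
\end{equation}

\begin{definition}\label{defrate}
  A number $\delta>0$ is a decay rate of the mode $k$ if
  $e^{\delta t}(|a_k(t)|+|b_k(t)|)$ is bounded on $[0,\infty)$ for
  every solution of~\eqref{eqmode}, with $b_0(0)=0$ when $k=0$. The
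  maximal decay rate is the supremum of the decay rates.
\end{definition}

For a fixed $k\ne0$, put $\kappa=k/|k|$ and $a=a_k$, and define a
rescaled density $s$ by
$b_k=-2\pi i\rho_0(1+\varphi_{\rho k})|k|\,s$. Then~\eqref{eqmode}
reads
\begin{equation}\label{eqsa}
  s'=\kappa\cdot a,\qquad
  a'=-Aa-(B\,\kappa\cdot a+Cs)\,\kappa,
\end{equation}
where
\begin{equation}\label{eqABC}
  A=c_1|k|^2+\varphi_{uk},\qquad B=c_2|k|^2,\qquad
  C=c_5(1+\varphi_{\rho k})|k|^2 .
\end{equation}

\subsection{Energy analysis}\label{subsec-energy}

\begin{proposition}\label{propenergy}
  Let $k\neq0$ and $\delta>0$, and suppose that
  \begin{equation}\label{eqcond}
    A\ge\delta,\qquad A+B\ge2\delta,\qquad
    q:=C-\delta(A+B-\delta)>0 .
  \end{equation}
  Then $E=|a+\delta s\kappa|^2+q|s|^2$ satisfies
  $E(t)\le e^{-2\delta t}E(0)$, and $\delta$ is a decay rate of the
  mode $k$.
\end{proposition}

\begin{proof}
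  Let $w=a+\delta s\kappa$. By~\eqref{eqsa},
  $w'=-Aa-((B-\delta)\,\kappa\cdot a+Cs)\,\kappa$. Substituting
  $a=w-\delta s\kappa$ gives
  \[
    s'=-\delta s+\kappa\cdot w,\qquad
    w'=-Aw-\big((B-\delta)\,\kappa\cdot w+qs\big)\,\kappa .
  \]
  Multiply these equations by $q\bar s$ and $\bar w$, add them, and
  take real parts. The two cross terms
  $\pm q\operatorname{Re}(\bar s\,\kappa\cdot w)$ cancel. Since
  $A\ge\delta$ and $|w|\ge|\kappa\cdot w|$, we get
  \[
    \tfrac12E'+\delta E
    =-(A-\delta)|w|^2-(B-\delta)|\kappa\cdot w|^2
    \le-(A+B-2\delta)|\kappa\cdot w|^2\le0 .
  \]
  So $e^{2\delta t}E$ is nonincreasing. As $q>0$, both $w$ and $s$ are
  $O(e^{-\delta t})$, and hence so are $a_k$ and $b_k$.
\end{proof}

\subsection{Main result}\label{subsec-result}

\begin{theorem}[Apte, Auroux and Ramaswamy {\cite[section~3.4]{AAR}}]
  \label{mainprop}
  Suppose that assumption~\ref{assumption} holds, and let $d>0$ and
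  $K>0$. There are kernels $\varphi_\rho$ and $\varphi_u$ for which
  every mode $|k|\le K$ of the error system~\eqref{erroreq} has
  maximal decay rate at least $d$. One may take $\varphi_{u0}=d$,
  $\varphi_{\rho0}=0$,
  \begin{align}
    \varphi_{uk}&=\max\big\{0,\ d-c_1|k|^2,\
      2d-(c_1+c_2)|k|^2\big\},&&0<|k|\le K,\label{varphiu}\\
    \varphi_{\rho k}&=\max\Big\{0,\
      \frac{\big((c_1+c_2)|k|^2+\varphi_{uk}\big)^2}{4c_5|k|^2}-1
      \Big\},&&0<|k|\le K,\label{varphirho}
  \end{align}
  and $\varphi_{uk}=\varphi_{\rho k}=0$ for $|k|>K$.
\end{theorem}

Thus every $\delta\in(0,d)$ is a decay rate of these modes. Applying
the theorem with $d+1$ in place of $d$ gives kernels for which $d$
itself is a decay rate.

\begin{proof}
  The coefficients are real, depend only on $|k|$ and vanish for
  $|k|>K$, so the kernels are real trigonometric polynomials. For
  $k=0$, equations~\eqref{eqmode} give $b_0(t)=b_0(0)=0$ and
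  $a_0(t)=e^{-dt}a_0(0)$. For $0<|k|\le K$,
  formulas~\eqref{varphiu} and~\eqref{varphirho} give
  \begin{equation}\label{eqthree}
    A\ge d,\qquad A+B\ge2d,\qquad C\ge\tfrac14(A+B)^2 .
  \end{equation}
  If $0<\delta<d$, then $q\ge\big(\tfrac12(A+B)-\delta\big)^2>0$.
  So~\eqref{eqcond} holds, and $\delta$ is a decay rate by
  proposition~\ref{propenergy}.
\end{proof}

\subsection{Remarks and comparison with the spectral
  proof}\label{subsec-remark}

\paragraph{The meaning of the maximal rate.}
In~\cite{AAR}, the largest decay rate is computed as
$-\max\operatorname{Re}z$, where $z$ runs over the eigenvalues of
system~\eqref{eqmode} and the conserved mean density is left out.
Theorem~\ref{mainprop} gives the lower bound $d$ for this quantity
too. Indeed, a solution $e^{zt}y$ with $y\ne0$ can be
$O(e^{-\delta t})$ for all $\delta<d$ only if
$\operatorname{Re}z\le-d$.

For the explicit kernels, the supremum in definition~\ref{defrate}
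need not be attained. Let $0<|k|\le K$ and $\delta=d$. Then
\[
  q=\big(C-\tfrac14(A+B)^2\big)+\big(\tfrac12(A+B)-d\big)^2 .
\]
By~\eqref{eqthree} and proposition~\ref{propenergy}, $d$ is a decay
rate unless $A+B=2d$ and $C=d^2$. In that case it is not one, since
$s=te^{-dt}$, $a=s'\kappa$ solves~\eqref{eqsa}. This case occurs
whenever $d\ge\max\{c_1|k|^2,c_2|k|^2,\sqrt{c_5}\,|k|\}$. The factor
$t$ is the usual effect of critical damping, see for
example~\cite{DLP}.

\paragraph{The steps that are removed.}
Both proofs start from~\eqref{eqmode}. The spectral proof then has
three steps:
\begin{itemize}
\item it finds three families of eigenvalues, with their
  multiplicities and eigenvectors, using a basis of $k^\perp$ to
  separate the divergence free directions;
\item it checks the sign of a discriminant and bounds the real part of
  each family;
\item it deduces bounds on the solutions from the eigenvalues.
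\end{itemize}
The last step needs more than diagonalization. Whenever
$\varphi_{\rho k}>0$, formula~\eqref{varphirho} makes the discriminant
vanish and two of the eigenvectors coincide. One must then use the
Jordan form, or an equivalent estimate, and the purely exponential
bound stated in \cite[section~3.3]{AAR} needs a factor $1+t$.

The two displayed lines in the proof of proposition~\ref{propenergy}
replace all three steps. They do not split the velocity into
components, and they are the same in every dimension and for critical
or noncritical damping.

\section{Additional study of the observer with constant
  gains}\label{sec-constant}

This section is not needed for theorem~\ref{mainprop}. The
coefficients~\eqref{varphirho} grow like $|k|^2$, which is the reason
for the cutoff $K$ in~\cite{AAR}. The condition $q>0$ asks for less,
and constant coefficients can satisfy it for all $k\ne0$. The kernels
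are then multiples of the Dirac mass.

\begin{corollary}\label{corall}
  Suppose that assumption~\ref{assumption} holds. Let $d>0$, and
  choose $m\ge0$ with $c_5(1+m)\ge2d(c_1+c_2+d)$.
  In~\eqref{erroreq}, take $\varphi_u*f=2d\,f$ and
  $\varphi_\rho*f=mf$. Then, with
  $\sigma=\gamma\rho_0^{\gamma-3}/(1+m)$,
  \[
    \|v(t)\|_{L^2}^2+\sigma\|r(t)\|_{L^2}^2
    \le8e^{-2dt}\big(\|v(0)\|_{L^2}^2+\sigma\|r(0)\|_{L^2}^2\big),
    \qquad t\ge0 .
  \]
\end{corollary}

\begin{proof}
  Let $N_k=|a_k|^2+\sigma|b_k|^2$. For $k=0$ we have
  $N_0(t)=e^{-4dt}N_0(0)$. For $k\ne0$ we have $N_k=|a|^2+C|s|^2$,
  $A\ge2d$, $B>0$ and, since $|k|\ge1$,
  \[
    d^2\le d(A+B-d)=d(c_1+c_2)|k|^2+d^2\le C/2 .
  \]
  So proposition~\ref{propenergy} applies with $\delta=d$ and
  $C/2\le q\le C$. With $w=a+ds\kappa$,
  \[
    E\le2|a|^2+(2d^2+q)|s|^2\le2N_k,\qquad
    N_k\le2|w|^2+(2d^2+C)|s|^2\le4E .
  \]
  Hence $N_k(t)\le8e^{-2dt}N_k(0)$. Sum over $k$ and use Parseval's
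  identity.
\end{proof}

Dirac kernels do not smooth the observations, and smoothing was one
purpose of the convolutions in~\cite{AAR}. If the constant
coefficients are cut off at $|k|\le K$, the kernels become
trigonometric polynomials. The estimate then still holds for the modes
$|k|\le K$, with gains and constants that do not depend on $K$.

\section{Conclusion}\label{sec-conclude}

For the linearized periodic system, with the velocity observed
everywhere and the mean density known, the decay theorem of~\cite{AAR}
follows from the energy estimate for a shifted velocity. The same
estimate shows when the prescribed rate is attained, and it removes
the frequency cutoff if Dirac kernels are allowed. The argument uses
the decoupling of the Fourier modes. It does not cover observations on
a subdomain or the nonlinear system, both of which are explored
numerically in~\cite{AAR}.

\end{document}
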